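# Dimension-Free Fast Rates of Policy Gradient for Linear-Quadratic Control and Mean-Field Control in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a linear-quadratic regulator (LQR) usually deteriorate with the state dimension and with the norm of the drift matrix. In continuous time, both can be arbitrarily large while the optimal cost stays bounded, as happens for diffusion equations and strongly coupled networks of agents. We show that neither affects the time needed to learn. With unknown dynamics and no stabilizing policy to start from, a natural policy gradient method reaches excess cost $O(1/T)$ after experiments of total duration $T$. On a single trajectory, given the input matrix and a stabilizing gain, it has regret $O(\log T)$. After a normalization, all constants and burn-in times are polynomial in a bound on the cost, the number of inputs and the logarithm of the inverse failure probability. We prove matching worst-case lower bounds. The results carry over to linear-quadratic mean-field control with an arbitrary unknown coupling in the state drift.

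## 1 Introduction

Reinforcement learning (RL) seeks a good policy from interaction with a system whose dynamics are unknown. Much of its theory for continuous states has been developed on the LQR, where Fazel et al. [2] proved that policy gradient converges globally. A central difficulty is scale. A system of many agents, or a finely discretized physical field, has a very large state, and the number of unknown coefficients grows like the square of its dimension. Mean-field control (MFC) and mean-field game (MFG) models avoid this by assuming identical agents, and policy gradient has been analyzed for both [3, 4].

Wang, Han, Yang and Wang [1] studied these models in continuous time. Their LQR theorem has an unusual feature: neither the stepsize nor the number of iterations involves the drift matrix $A$ or the state dimension $d$, except through the cost and the optimal covariance. In discrete time, with unit noise and unit state cost, the optimal cost is at least $d$, so a bound on the cost is already a bound on the dimension. In continuous time a fast mode costs almost nothing. Systems of cost at most one include every Galerkin truncation of a one-dimensional stochastic heat equation with unknown variable coefficients.

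The proof in [1] uses a covariance inequality that holds only in discrete time, and the stated rate fails for plain gradient descent (Example 3). The paper also assumes that the model is known, which its authors name as a key limitation. Their statement still raises a natural question: *does the cost alone determine how long it takes to learn a continuous-time LQR?*

We prove that it does, at the rates usually associated with finitely many parameters. Let $\kappa$ bound the normalized cost and let $k$ be the number of inputs. Let $P^*$ and $\Sigma^*$ be the optimal value matrix and stationary covariance, and put $\nu=\operatorname{tr}(P^*\Sigma^*P^*)\le\kappa^3$ and $\tau=\operatorname{tr}\Sigma^*\le\kappa$.

- With both system matrices unknown, restarts allowed and no stabilizing gain, the excess cost after time $T$ is $O(\nu(\tau+k)/T)$.
- On one trajectory, with the input matrix known and an initial gain of cost at most $\kappa$, the regret is $O(\nu\tau\log T)$.
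- Both leading terms are optimal up to absolute constants on an explicit family of systems.

The lower-order terms are also free of $d$ and $A$. We assume no controllability, sparsity, symmetry or smoothness.

For known continuous-time models, convergence of policy iteration and policy gradient is established in [5, 6, 7], and [8] treats the lack of a global gradient domination inequality. For unknown discrete-time models, $1/T$ excess cost is obtained in [9, 10]. Logarithmic-type regret with a known input matrix is obtained in [11, 12], with the bound $\tilde O(d^2\log T)$ in [12]. Continuous-time regret bounds appear in [13, 14]. All these learning guarantees depend on the state dimension. See also [15] for discretely sampled data. The closest work is that of Perdomo et al. [16], who study discrete-time LQR in a Hilbert space. Their bounds depend on norms of $A$ and need a warm start or an alignment condition. Their regret is about $T^{1/2+1/(2a)}$ when the noise eigenvalues decay like $j^{-a}$. To our knowledge, no $1/T$ or $\log T$ guarantee that is uniform in $d$ and $A$ was previously available.

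The usual analysis first shows that the estimated model is accurate. That is impossible here: even a single decay rate $\lambda$ can only be estimated to precision $\sqrt{\lambda/T}$. Instead we use a Yule–Walker type estimate whose stationary covariance is exactly the empirical one. An energy identity for the *estimated* system then bounds the error in the value function by an unnormalized noise term, in which no inverse covariance appears. This identity is the quadratic case of the classical Dirichlet form identity, whose role in policy evaluation was emphasized by Mou [17]. We also borrow discount annealing from [18, 19], a chaos inequality from [20] and a counting argument from [23].

Section 2 treats the known model. Section 3 presents the algorithm, the main theorem and the lower bounds. Section 4 applies them to MFC and MFG, and Section 5 gives examples and limitations. Proofs are in the appendices.

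**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A matrix is stable if its eigenvalues have negative real parts. We put $x_+=\max(x,0)$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Linear-Quadratic Regulator

The state $X_t\in\mathbb R^d$ and the input $u_t\in\mathbb R^k$ satisfy
$$dX_t=(AX_t+Bu_t)\,dt+D\,dW_t .$$
The goal is to minimize the long-run average of $c(x,u)=x^\top Qx+u^\top Ru$. We assume that $(A,B)$ is stabilizable. In Sections 2 and 3 we normalize
$$D=I,\qquad R=I,\qquad Q\succeq I,\qquad \|B\|\le1. \tag{1}$$

This only fixes units. Suppose $Q\succeq\sigma_QI$, $R\succeq\sigma_RI$, $DD^\top\succeq\sigma_DI$ and $\|B\|\le b$, with positive constants. Put $q=\sigma_Q\sigma_D$ and $\beta=b\sqrt{\sigma_Q/\sigma_R}$. Then the state $\sqrt\beta\,D^{-1}X_{t/\beta}$ and the input $\sqrt{\beta/q}\,R^{1/2}u_{t/\beta}$ give a problem of the form (1), whose cost is $\beta/q$ times the original cost.

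### 2.1 Ergodic Cost and Relative Value Function

Consider a policy $u=-Kx$ for which $F_K=A-BK$ is stable. Its stationary covariance $\Sigma_K$ and the matrix $P_K$ of its relative value function solve
$$F_K\Sigma_K+\Sigma_KF_K^\top+I=0,\qquad F_K^\top P_K+P_KF_K+Q+K^\top K=0 .$$
Its cost is
$$J(K)=\operatorname{tr}P_K=\operatorname{tr}\big((Q+K^\top K)\Sigma_K\big)\ge\operatorname{tr}\Sigma_K .$$
We set $J(K)=\infty$ if $K$ is not stabilizing. The optimal gain is $K^*=B^\top P^*$, where $P^*=P_{K^*}$ solves $A^\top P^*+P^*A+Q=P^*BB^\top P^*$. Write $J^*=J(K^*)$, $\Sigma^*=\Sigma_{K^*}$ and
$$g(K)=J(K)-J^*,\qquad \|Y\|_K=\|Y\Sigma_K^{1/2}\|_F,\qquad \nu_K=\|P_K\|_K^2,\qquad \tau_K=\operatorname{tr}\Sigma_K .$$
Thus $\nu=\nu_{K^*}$ and $\tau=\tau_{K^*}$.

The policy gradient is $\nabla J(K)=2E_K\Sigma_K$, where $E_K=K-B^\top P_K$ [1, Proposition 1]. For $K'=K+\Delta$, expansion gives
$$F_{K'}^\top P_K+P_KF_{K'}+Q+K'^\top K'=(\Delta+E_K)^\top(\Delta+E_K)-E_K^\top E_K. \tag{2}$$
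If $K'$ is stabilizing, pairing (2) with $\Sigma_{K'}$ yields the first identity below. The remaining relations follow from it and $E_{K^*}=0$:
$$J(K')-J(K)=\|\Delta+E_K\|_{K'}^2-\|E_K\|_{K'}^2,\qquad g(K)=\|K-K^*\|_K^2\le\|E_K\|_{K^*}^2. \tag{3}$$

The smallest eigenvalue of $\Sigma_K$ can be of order $1/\|A\|$. The next two lemmas let us work without a lower bound on it. The first plays the role of [16, Lemma 2.1].

**Lemma 1** (Comparison of covariances). *Let $K$ be stabilizing and $\theta=\|B(K'-K)\Sigma_K\|$.*

*(i) If $K'$ is stabilizing, then $\Sigma_K\preceq(1+2\theta)\Sigma_{K'}$.*

*(ii) If $\theta<1/2$, then $K'$ is stabilizing and $(1-2\theta)\Sigma_{K'}\preceq\Sigma_K$.*

**Lemma 2** (Energy estimates). *Let $\Sigma\succ0$ satisfy $F\Sigma+\Sigma F^\top+I=0$.*

*(i) If $Y$ is symmetric and $F^\top Y+YF+G=0$, then $\|Y\Sigma^{1/2}\|_F^2=\operatorname{tr}(Y\Sigma G\Sigma)$.*

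*(ii) If $\dot y=Fy+\phi$ and $y_0=0$, then $\|\Sigma^{-1}y\|_{L^2[0,H]}\le2\|\phi\|_{L^2[0,H]}$ for every $H$.*

### 2.2 Policy Gradient and Convergence

Plain gradient descent has no linear rate that is uniform in $A$.

**Example 3.** Take $A=\operatorname{diag}(0,-\lambda)$ with $\lambda\ge2$, and $B=Q=K_0=I_2$. Then $1\le J(K_0)\le4/3$ and $\|\Sigma^*\|=1/2$. Gradient descent with stepsize $\eta$ produces gains $\operatorname{diag}(1,z)$, whose cost is $1+(1+z^2)/(2(\lambda+z))$. For $z\in[1/2,1]$ the derivative lies in $(0,1/\lambda]$. Hence $z\in[1/2,1]$ for the first $\lambda/(2\eta)$ steps. The minimizer satisfies $0<z^*\le1/4$, and the excess cost is $(z-z^*)^2/(2(\lambda+z))$. Therefore $g(K_n)\ge g(K_0)/24$ for all $n\le\lambda/(2\eta)$.

Letting $\lambda\to\infty$ shows that Lemma 2 and Theorem 3 of [1] cannot hold with the stated constants. The step that fails is the inequality $\Sigma_K\succeq DD^\top$. A uniform rate does hold for the natural gradient direction $E_K$.

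**Theorem 4** (Uniform linear convergence). *Let $K_0$ be stabilizing, $\eta\in(0,1]$ and $K_{n+1}=K_n-\eta E_{K_n}$. Then every $K_n$ is stabilizing, and*
$$g(K_n)\le(1-\eta/\rho)^n g(K_0),\qquad \rho=1+2J^*\big(g(K_0)+(1-\eta)\|K_0-K^*\|\big).$$

From now on we take $\eta=1$, which gives Kleinman's update $K\mapsto B^\top P_K$ [5]. This update tolerates errors that are small only in the weighted norm $\|\cdot\|_K$.

**Lemma 5** (Inexact update). *Let $\kappa\ge1$, $J^*\le\kappa$ and $J(K)\le2\kappa$. Suppose $\epsilon=\|K'-B^\top P_K\|_K\le1/(13\kappa)$. Then $K'$ is stabilizing and*
$$g(K')\le\Big(1-\frac1{5\kappa^2}\Big)g(K)+40\kappa^2\epsilon. \tag{4}$$
*If moreover $g(K)\le1/(200\kappa)$, then*
$$g(K')\le g(K)/25+4\epsilon^2,\qquad \tau_K\le2\tau,\qquad \nu_K\le3\nu+g(K). \tag{5}$$

The proofs are in Appendix A.

## 3 Linear-Quadratic Regulator with Unknown Dynamics

The learner observes the state continuously and knows $Q$ and a number $\kappa\ge1$. We consider two protocols.

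**Episodic.** Both $A$ and $B$ are unknown, and the only assumption beyond (1) is $J^*\le\kappa$. The learner may restart the system at $0$. Time is the total duration of all episodes.

**Online.** There is one trajectory, starting at $0$. The matrix $A$ is unknown. The learner knows $B$ and a gain $K_0$ with $J(K_0)\le\kappa$. The regret is
$$\mathrm{Reg}(T)=\int_0^T|u_t+K^*X_t|^2dt .$$
This is the excess cumulative cost with its martingale part and a nonpositive boundary term removed. Indeed, Itô's formula gives
$$\int_0^Tc(X_t,u_t)\,dt-TJ^*=\mathrm{Reg}(T)-X_T^\top P^*X_T+2\int_0^TX_t^\top P^*dW_t .$$

### 3.1 Estimation of the Relative Value Function

Fix a gain $K$, a discount rate $\gamma\ge0$ and a horizon $H$. Run $u=-Kx$ in $m=\lceil1+2\gamma H\rceil$ episodes of length $H$, starting from $x_0$. We require $x_0=0$ when $\gamma>0$. When $\gamma=0$ there is only one episode, so no restart is needed.

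Let $X^j_t$ be the state in episode $j$ multiplied by $e^{-\gamma t}$. Put $S=m\int_0^He^{-2\gamma t}dt$. Then $S\ge H$, because $(1-e^{-x})/x\ge1/(1+x)$. Define
$$\hat\Sigma=\frac1S\sum_j\int_0^HX^j_tX_t^{j\top}dt,\qquad \hat\Omega=\frac1{2S}\sum_j\int_0^H\big(dX^j_t\,X_t^{j\top}-X^j_t\,dX_t^{j\top}\big),\qquad \hat F=\big(\hat\Omega-\tfrac12I\big)\hat\Sigma^{-1}.$$
Almost surely $\hat\Sigma\succ0$. Since $\hat\Omega$ is skew-symmetric,
$$\hat F\hat\Sigma+\hat\Sigma\hat F^\top+I=0. \tag{6}$$
In particular $\hat F$ is always stable. The critic $\hat P$ and an auxiliary number $\hat\lambda$ are defined by
$$\hat F^\top\hat P+\hat P\hat F+Q+K^\top K=0,\qquad \hat\lambda=1+\gamma+\|K\|+\|\hat F\|+\sqrt d\,\|\hat\Sigma^{-1}\|. \tag{7}$$

In the next statement, $J,\Sigma_K,P_K,\nu_K,\tau_K$ and $\|\cdot\|_K$ refer to the system $(A-\gamma I,B)$.

**Proposition 6** (Dimension-free policy evaluation). *Suppose $J(K)\le2\kappa$. There is a random variable $\zeta\ge1$, with $\mathbb P(\zeta>s)\le8e^{-s}$, such that whenever $H\ge C(\kappa\zeta+|x_0|^2)$,*
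$$\tfrac12\Sigma_K\preceq\hat\Sigma\preceq2\Sigma_K,\qquad \|\hat P-P_K\|_K^2\le C\nu_K\left(\frac{\tau_K\zeta}H+\frac{(\kappa\zeta+|x_0|^2)^2}{H^2}\right).$$
*In that case also $\hat\lambda\ge\|A\|$, and if $\gamma=0$ the final state satisfies $|X_H|^2\le34\kappa\zeta$.*

In the episodic protocol we estimate $B$ from fresh data. Let $h=1/\kappa$, and choose $\omega\ge7\kappa H\hat\lambda^2$ with $\omega h\in2\pi\mathbb N$. Apply the open-loop input $\xi_t=(\sqrt2\cos j\omega t)_{j\le k}$ in $\lceil H/h\rceil$ episodes of length $h$, and set
$$\hat B=\text{the average over these episodes of }\ \frac1h\int_0^hdX_t\,\xi_t^\top. \tag{8}$$
The frequency adapts to the system. The amplitude and the duration do not.

**Lemma 7** (Estimation of the input matrix). *Suppose $J^*\le\kappa$, $H\ge1$ and $\hat\lambda\ge\max(1,\|A\|)$. For every fixed matrix $G$ and $s\ge1$, with probability at least $1-2e^{-s}$,*
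$$\|G(\hat B-B)\|_F^2\le20\,k\,\|G\|_F^2\,s/H .$$

### 3.2 Policy Gradient Algorithm and Convergence

The algorithm lowers the discount rate slowly to zero and then doubles the horizon at each iteration. Fix $\delta\in(0,1)$. Let $k_0=k$ in the episodic protocol and $k_0=0$ in the online protocol. For a large absolute constant $C_0$, put
$$\ell=\log(e/\delta),\qquad \alpha=10^{-6}\kappa^{-5},\qquad N=\lceil\kappa/\alpha\rceil,\qquad H_0=C_0\kappa^{14}(\kappa+k_0)\ell .$$

---

**Algorithm 1** Natural Policy Gradient with Unknown Dynamics

**Input:** $K_0=0$ and $\gamma_0=\kappa$ (episodic), or the given $K_0$ and $\gamma_0=0$ (online).

**For** $n=0,1,2,\dots$

1. Set $\gamma_n=(\gamma_0-n\alpha)_+$ and $H_n=2^{(n-N)_+}H_0$.
2. **Critic update.** Compute $\hat P$ and $\hat\lambda$ from (7) with $(K_n,\gamma_n,H_n)$. Start from $0$ (episodic) or from the current state (online).
3. **Input matrix.** Compute $\hat B$ from (8) with $H=H_n$ (episodic), or set $\hat B=B$ (online).
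4. **Policy update.** Set $K_{n+1}=\hat B^\top\hat P$.

---

**Theorem 8** (Convergence of Algorithm 1). *There is a polynomial $p=p(\kappa,k_0,\ell)$ with absolute coefficients for which the following holds. For every $d$, every system allowed by the protocol and every $T\ge2$, with probability at least $1-\delta$:*

*(i) In either protocol, if $T\ge p$, the iterate $K_n$ current at time $T$ is stabilizing, and*
$$J(K_n)-J^*\le\frac{C\,\ell\,\nu(\tau+k_0)}{T}+\frac{p}{T^{3/2}}.$$

*(ii) In the online protocol,*
$$\mathrm{Reg}(T)\le C\,\nu\tau\log T+p .$$

Since $\nu\le\kappa^3$ and $\tau\le\kappa$, time $\mathrm{poly}(\kappa,k,\ell)/\varepsilon$ suffices to find an $\varepsilon$-optimal gain for any $\varepsilon\le1$. This holds for every system with $J^*\le\kappa$, whether or not it is open-loop stable.

### 3.3 Lower Bounds

For $\Theta\in\mathbb R^{k\times k}$ with $\|\Theta\|_F\le1$, consider $Q=I$ and the state $X=(V,Z)\in\mathbb R^{2k}$ with
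$$dV_t=(\Theta Z_t+u_t)\,dt+dW^1_t,\qquad dZ_t=-Z_t\,dt+dW^2_t. \tag{9}$$
A learner is any nonanticipating, possibly randomized rule with square-integrable input paths and finitely many restarts.

**Theorem 9** (Optimality of the rates). *Every system (9) has $\nu,\tau\le2k$, and $J(K_0)\le2k$ for $K_0=(I,0)$. Let $T\ge Ck^5$.*

*(i) For every episodic learner that outputs a gain $K$ by time $T$, there is a $\Theta$ for which $g(K)\ge10^{-4}k^2/T$ with probability at least $1/2$.*

*(ii) For every online learner, there is a $\Theta$ for which $\mathrm{Reg}(T)\ge\frac1{16}k^2\log T$ with probability at least $1/2$.*

At a fixed confidence level, both bounds match the leading terms of Theorem 8 on this family up to absolute constants. The proofs are in Appendix B.

## 4 Linear-Quadratic Mean-Field Control and Game

The MFC model of [1] is
$$dX_t=(AX_t+\bar A\bar X_t+Bu_t+\bar B\bar u_t)\,dt+D\,dW_t+\bar D\,dW^0_t ,$$
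where $\bar X$ and $\bar u$ are the population means given the common noise $W^0$. The running cost is $x^\top Qx+\bar x^\top\bar Q\bar x+u^\top Ru+\bar u^\top\bar R\bar u$, with $\bar Q,\bar R\succeq0$.

For policies $u=-K(X-\bar X)-L\bar X$, the cost splits as $J(K,L)=J^1(K)+J^2(L)$ [1, 3]. Here $J^1$ is the LQR cost for $X-\bar X$, with data $(A,B,D,Q,R)$. Likewise $J^2$ is the LQR cost for $\bar X$, with data $(A+\bar A,B+\bar B,\bar D,Q+\bar Q,R+\bar R)$.

**Corollary 10** (MFC with unknown dynamics). *Let $A,\bar A,B,\bar B$ be unknown, and let the learner observe $\bar X$ and one agent. Suppose that, for a known $b\ge1$,*
$$Q,\ R,\ DD^\top,\ \bar D\bar D^\top\succeq b^{-1}I,\qquad \|B\|+\|\bar B\|\le b,\qquad \min J\le b .$$
*For $\varepsilon\le1$, episodes of total duration $\mathrm{poly}(b,k,\ell)/\varepsilon$ suffice to find $(K,L)$ with $J(K,L)\le\min J+\varepsilon$, with probability at least $1-\delta$. The bound does not depend on $d$, $A$ or $\bar A$.*

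**Proof.** Both LQR problems normalize to (1) with $\kappa=b^4$. To run Algorithm 1 on $J^2$, let every agent apply the same input. To run it on $J^1$, let only the observed agent depart from $\bar u$, which does not affect the population means. Apply Theorem 8(i) to each problem with $\varepsilon/2$ and $\delta/2$. ∎

The MFG of [1] freezes the mean field at its stationary expectation. Its equilibrium map is linear, so under the uniqueness assumption made there the Nash pair is $\mu^*=0$ and $\pi^*(x)=-K^*x$, with $K^*$ optimal for $J^1$. The policy $-Kx$ from Corollary 10 reproduces $\mu^*=0$. Since $P_K\succeq P^*$, the gain from deviating from it is
$$\operatorname{tr}\big((P_K-P^*)(DD^\top+\bar D\bar D^\top)\big)\le(1+\|D^{-1}\bar D\|^2)\,\varepsilon .$$
This statement concerns only that stationary notion of equilibrium.

## 5 Examples and Conclusion

Suppose $Q=I$ and $A+A^\top\preceq-2G$ for some $G\succ0$. Pairing the Lyapunov equation for $K=0$ with its solution $\Sigma$, and using the Cauchy–Schwarz inequality, gives
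$$\operatorname{tr}\Sigma\ge2\operatorname{tr}(G\Sigma^2)\ge2(\operatorname{tr}\Sigma)^2/\operatorname{tr}G^{-1}.$$
Hence $J(0)\le\frac12\operatorname{tr}G^{-1}$. This gives two families in which $\kappa=1$ for every $B$ with $\|B\|\le1$.

- **Advection–diffusion.** Let $A$ be the Galerkin matrix, in the first $d$ sine modes, of $f\mapsto(af')'+vf'+\frac12v'f$ on $(0,\pi)$. The smooth functions $a\ge1$ and $v$ are arbitrary and unknown. Take $G=\operatorname{diag}(j^2)$.
- **Heterogeneous agents.** Let $A=-I-\mathcal L$, where $\mathcal L$ is the Laplacian of a complete graph on $d$ agents with unknown symmetric weights of at least $1$. Take $G=I+\mathcal L$, so that $\operatorname{tr}G^{-1}\le2$.

In both families the total regret is at most $C\log T+\mathrm{poly}(\ell)$, whatever the resolution or the number of agents.

We have shown that the time needed to learn a continuous-time LQR is controlled by its cost, even when its drift cannot be identified. Several limitations remain. We need nondegenerate noise and continuous observation of the full state. The computation and the probing frequency do depend on the system. The discounted episodes may be unstable, so we bound their duration but not their cost. The burn-in exponents are large and have not been optimized. Finally, we do not know whether restarts can be avoided when no stabilizing gain is given.

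## Broader Impact

This work is theoretical. It shows that refining a discretization, or adding strongly coupled agents, need not lengthen the experiments required to learn a controller. The early episodes of the episodic algorithm can produce very large states, so they are better suited to a simulator than to physical equipment.

## Appendix A Proofs for Section 2

We use two standard facts. A matrix $F$ is stable if $F\Sigma+\Sigma F^\top\prec0$ for some $\Sigma\succ0$. For stable $F$, the solution $Y=\int_0^\infty e^{Ft}Ge^{F^\top t}dt$ of $FY+YF^\top+G=0$ is monotone in $G$.

**Proof of Lemma 1.** With $\Delta=K'-K$, we have $F_{K'}\Sigma_K+\Sigma_KF_{K'}^\top+G=0$, where
$$G=I+B\Delta\Sigma_K+\Sigma_K\Delta^\top B^\top .$$
Since $(1-2\theta)I\preceq G\preceq(1+2\theta)I$, both claims follow. ∎

**Proof of Lemma 2.** For (i), cyclicity of the trace gives
$$\operatorname{tr}(\Sigma Y\Sigma G)=-\operatorname{tr}\big(\Sigma Y\Sigma(F^\top Y+YF)\big)=-\operatorname{tr}\big(Y\Sigma Y(\Sigma F^\top+F\Sigma)\big)=\operatorname{tr}(Y\Sigma Y).$$
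For (ii), note that $\Sigma^{-1}F+F^\top\Sigma^{-1}=-\Sigma^{-2}$. Therefore
$$\tfrac d{dt}\,y^\top\Sigma^{-1}y=-|\Sigma^{-1}y|^2+2\phi^\top\Sigma^{-1}y .$$
Integrate and apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.** For $\Delta=-\eta E_{K_n}$, the right side of (2) is $-(2\eta-\eta^2)E_{K_n}^\top E_{K_n}\preceq0$. So $K_{n+1}$ is stabilizing. By (3) and Lemma 1(i),
$$J(K_n)-J(K_{n+1})\ge\eta\|E_{K_n}\|^2_{K_{n+1}}\ge\frac{\eta\|E_{K_n}\|^2_{K^*}}{1+2J^*\|K_{n+1}-K^*\|}\ge\frac{\eta\,g(K_n)}{1+2J^*\|K_{n+1}-K^*\|}.$$
Also
$$K_{n+1}-K^*=(1-\eta)(K_n-K^*)+\eta B^\top(P_{K_n}-P^*).$$
The matrix $P_{K_n}-P^*$ is positive semidefinite with trace $g(K_n)\le g(K_0)$. By induction,
$$\|K_{n+1}-K^*\|\le(1-\eta)^{n+1}\|K_0-K^*\|+g(K_0),$$
and the claim follows. ∎

**Proof of Lemma 5.** Write $g=g(K)$, $K_+=B^\top P_K$ and $e=K'-K_+$. Theorem 4 gives $g(K_+)\le(1-1/(5\kappa^2))g$.

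By (3), $\|K-K_+\|_{K_+}^2=J(K)-J(K_+)\le2\kappa$. Also $\|\Sigma_{K_+}\|\le2\kappa$. Lemma 1(i) therefore gives $\Sigma_{K_+}\preceq5\kappa\Sigma_K$. Hence
$$\|e\|_{K_+}\le\sqrt{5\kappa}\,\epsilon,\qquad \theta:=\|Be\Sigma_{K_+}\|\le\sqrt{10}\,\kappa\epsilon\le1/4 .$$
By Lemma 1(ii), $K'$ is stabilizing and $\Sigma_{K'}\preceq(1+4\theta)\Sigma_{K_+}$. Using (3),
$$g(K')\le(1+4\theta)\big(\sqrt{g(K_+)}+\sqrt{5\kappa}\,\epsilon\big)^2\le g(K_+)+8\sqrt{10}\,\kappa^2\epsilon+4\sqrt{10}\,\kappa\epsilon+10\kappa\epsilon^2 .$$
This proves (4).

Now let $g\le1/(200\kappa)$. Put $Y=P_K-P^*$ and $\Delta=K-K^*$. By (2), $F_K^\top Y+YF_K+\Delta^\top\Delta=0$. Lemma 2(i) gives
$$\|Y\|_K^2\le\|\Sigma_K^{1/2}Y\Sigma_K^{1/2}\|\,\|\Delta\|_K^2\le\sqrt{2\kappa}\,\|Y\|_K\,g .$$
Thus $\|Y\|_K\le\sqrt{2\kappa}\,g$. Since $K'-K^*=B^\top Y+e$, we get $\|K'-K^*\|_K\le\sqrt{2\kappa}\,g+\epsilon$. It follows that
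$$\|B(K'-K)\Sigma_K\|\le\sqrt{2\kappa}\big(\sqrt g+\sqrt{2\kappa}\,g+\epsilon\big)\le1/4 .$$
So $\Sigma_{K'}\preceq2\Sigma_K$, and $g(K')\le8\kappa g^2+4\epsilon^2\le g/25+4\epsilon^2$.

Finally, $\|B\Delta\Sigma_K\|\le\sqrt{2\kappa g}\le0.1$, so $\Sigma_K\preceq1.2\,\Sigma^*$. This gives $\tau_K\le2\tau$ and $\nu_K\le2.4\nu+4\kappa g^2\le3\nu+g$. ∎

## Appendix B Proofs for Section 3

We use two concentration inequalities.

**(M)** [22]. Let $M$ be a continuous local martingale in a Euclidean space, with $M_0=0$ and total quadratic variation $\langle M\rangle$. Then
$$\mathbb P\big(|M_t|^2>2sv,\ \langle M\rangle_t\le v\big)\le2e^{-s}.$$
This holds because $\cosh(a|M|)e^{-a^2\langle M\rangle/2}$ is a supermartingale for each $a$. In particular, a centered Gaussian vector $G$ satisfies $\mathbb P(|G|^2>2s\,\mathbb E|G|^2)\le2e^{-s}$.

**(C)** [20, Theorem 3.1]. Let $\mathfrak A$ be a set of matrices with Frobenius norms at most $b$. Suppose that their spectral norms and Talagrand's functional $\gamma_2(\mathfrak A,\|\cdot\|)$ are at most $a$. Then for a standard Gaussian vector $G$ and $s\ge1$, with probability at least $1-2e^{-s}$,
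$$\sup_{\mathcal A\in\mathfrak A}\Big||\mathcal AG|^2-\mathbb E|\mathcal AG|^2\Big|\le C(ab\sqrt s+a^2s).$$

Write $J_\gamma$ for the cost in the system $(A-\gamma I,B)$. If $J^*\le\kappa$, then
$$\min J_\gamma\le J^*\ \text{ for all }\gamma\ge0,\qquad J_\kappa(0)\le J^*. \tag{10}$$
The first inequality holds because $J_\gamma(K^*)\le J(K^*)$. The second follows from
$$(A-\kappa I)^\top P^*+P^*(A-\kappa I)+Q=P^*BB^\top P^*-2\kappa P^*\preceq0 .$$

**Proof of Proposition 6.** We may assume $H\ge4\kappa$. Write $F=A-\gamma I-BK$, $\Sigma=\Sigma_K$, $P=P_K$ and $w_t=e^{-\gamma t}$. Then $dX^j=FX^jdt+w\,dW^j$. Put
$$M=\frac1S\sum_j\int_0^Hw_t\,dW^j_t\,X_t^{j\top},\qquad \Gamma=\frac1S\sum_j\big(X^j_HX_H^{j\top}-x_0x_0^\top\big).$$
By Itô's formula, the matrix $\frac1S\sum_j\int dX^jX^{j\top}=F\hat\Sigma+M$ has symmetric part $(\Gamma-I)/2$. Its skew part is $\hat\Omega$. Hence
$$(\hat F-F)\hat\Sigma=U:=M-\Gamma/2. \tag{11}$$
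A superscript $0$ denotes quantities computed with the same noise and $x_0=0$.

*Step 1: the boundary term.* For vectors $v$ and $x$,
$$t\,|v^\top e^{Ft}x|=\Big|\int_0^t(e^{F^\top(t-r)}v)^\top e^{Fr}x\,dr\Big|\le(v^\top\Sigma v)^{1/2}(x^\top Px)^{1/2}.$$
Therefore $\|e^{Ft}\|_F^2\le\|P\|\operatorname{tr}\Sigma/t^2\le4\kappa^2/t^2$. Now
$$\mathbb E\operatorname{tr}\Gamma^0=\int_0^Hw_t^2\|e^{F(H-t)}\|_F^2\,dt\Big/\int_0^Hw_t^2\,dt .$$
The range $t\le H/2$ contributes at most $16\kappa^2/H^2$. For $t\ge H/2$ we have $w_t^2\le\frac2H\int_0^Hw^2$, so that range contributes at most $2\tau_K/H$. Thus $\mathbb E\operatorname{tr}\Gamma^0\le8\kappa/H$. By (M), with probability at least $1-2e^{-s}$,
$$\operatorname{tr}\Gamma^0\le16\kappa s/H. \tag{12}$$
Taking expectations in the Itô identity gives $F\,\mathbb E\hat\Sigma^0+\mathbb E\hat\Sigma^0F^\top+I-\mathbb E\Gamma^0=0$. Hence
$$(1-8\kappa/H)\Sigma\preceq\mathbb E\hat\Sigma^0\preceq\Sigma. \tag{13}$$

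*Step 2: the covariance.* For $\phi=(\phi^j)_{j\le m}$ in $L^2[0,H]$, let $\dot y^j=Fy^j+w\phi^j$ with $y^j_0=0$. For $v\in\mathbb R^d$ define the operator
$$\mathcal A_v\phi=(v^\top\Sigma^{-1/2}y^j)_{j\le m}$$
between $L^2$ spaces. Applied to white noise, it has squared norm $S\,v^\top\Sigma^{-1/2}\hat\Sigma^0\Sigma^{-1/2}v$. By (13), its Hilbert–Schmidt norm is at most $\sqrt S|v|$. By Lemma 2(ii), its operator norm satisfies
$$\|\mathcal A_v\|\le2|\Sigma^{1/2}v| .$$

The map $v\mapsto\mathcal A_v$ is linear. So the $\gamma_2$ functional of $\{\mathcal A_v:|v|\le1\}$ is at most twice that of the ellipsoid $\{\Sigma^{1/2}v:|v|\le1\}$. By the majorizing measure theorem [21], the latter is at most $C$ times the Gaussian width of the ellipsoid, and this width is at most $\sqrt{\operatorname{tr}\Sigma}$.

We apply (C) with $a=C\sqrt\kappa$ and $b=\sqrt S$ to finite-rank compressions of the $\mathcal A_v$. These converge in Hilbert–Schmidt norm. Since the family is spanned by $d$ operators, the suprema converge in probability. Using $S\ge H$, with probability at least $1-2e^{-s}$,
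$$\|\Sigma^{-1/2}(\hat\Sigma^0-\mathbb E\hat\Sigma^0)\Sigma^{-1/2}\|\le C\big(\sqrt{\kappa s/H}+\kappa s/H\big). \tag{14}$$

*Step 3: the martingale term.* For a fixed matrix $G$, the martingale with terminal value $S\,GM$ has total quadratic variation at most $\|G\|_F^2\,S\operatorname{tr}\hat\Sigma$. By (M), with probability at least $1-2e^{-s}$,
$$\mathbf 1\{\hat\Sigma\preceq2\Sigma\}\,\|GM\|_F^2\le4\|G\|_F^2\,\tau_Ks/H. \tag{15}$$

Let $\zeta$ be the least $s\ge1$ for which (12) and (14) hold, and (15) holds for both $G=\Sigma^{1/2}P$ and $G=I$. Then $\mathbb P(\zeta>s)\le8e^{-s}$. From now on assume $H\ge C(\kappa\zeta+|x_0|^2)$.

We have $\int_0^\infty(v^\top e^{Ft}x_0)^2dt\le|x_0|^2v^\top\Sigma v$. So $(v^\top\hat\Sigma v)^{1/2}$ and $(v^\top\hat\Sigma^0v)^{1/2}$ differ by at most $|x_0|(v^\top\Sigma v/H)^{1/2}$. With (13) and (14), this gives $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$.

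If $\gamma=0$, then $|e^{FH}x_0|^2\le4\kappa^2|x_0|^2/H^2\le\kappa$, and (12) gives $|X_H|^2\le34\kappa\zeta$. In all cases
$$\|\Gamma\|\le(34\kappa\zeta+|x_0|^2)/H. \tag{16}$$
By (15) with $G=I$ and (16), $\|U\|\le\sqrt d$. Then (11) gives $\|A\|\le\hat\lambda$.

*Step 4: the value function.* By (7) and (11), the error $Y=\hat P-P$ solves
$$\hat F^\top Y+Y\hat F+\big(PU\hat\Sigma^{-1}+\hat\Sigma^{-1}U^\top P\big)=0 .$$
By (6), Lemma 2(i) applies to the pair $(\hat F,\hat\Sigma)$. The inverses cancel:
$$\|Y\hat\Sigma^{1/2}\|_F^2=2\operatorname{tr}(Y\hat\Sigma PU)\le2\|Y\hat\Sigma^{1/2}\|_F\,\|\hat\Sigma^{1/2}PU\|_F .$$
Since $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$, we obtain
$$\|Y\|_K^2\le16\|\Sigma^{1/2}PU\|_F^2\le32\|\Sigma^{1/2}PM\|_F^2+8\nu_K\|\Gamma\|^2 .$$
Now use (15) with $G=\Sigma^{1/2}P$, for which $\|G\|_F^2=\nu_K$, together with (16). ∎

**Proof of Lemma 7.** Function norms are those of $L^2[0,h]$. Let $\dot y=Ay+\phi$ with $y_0=0$. By (10), Lemma 2(ii) applies to $e^{-\kappa t}y_t$ with a covariance of norm at most $\kappa$. It gives $\|y\|\le2e\kappa\|\phi\|$, and hence $\|\dot y\|\le7\kappa\hat\lambda\|\phi\|$.

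Define $\mathcal Z_j\phi=\int_0^h\xi_j\dot y\,dt$. The primitive $\Xi_j=\sqrt2\sin(j\omega t)/(j\omega)$ of $\xi_j$ vanishes at $0$ and $h$, and $\|\Xi_j\|=\sqrt h/(j\omega)$. Integration by parts gives
$$\Big|\mathcal Z_j\phi-\int_0^h\xi_j\phi\,dt\Big|=\Big|A\int_0^h\Xi_j\dot y\,dt\Big|\le\frac{\sqrt h}{jH}\|\phi\| .$$

In one episode, $\int_0^h\xi_j\,dX$ is Gaussian with mean $\mathcal Z_j(B\xi)$ and covariance $\mathcal Z_j\mathcal Z_j^*\preceq4hI$. Moreover $\int_0^h\xi\xi^\top dt=hI$ and $\|B\xi\|\le\sqrt{kh}$. Therefore $\|\mathbb E\hat B-B\|_F^2\le2k/H^2$, and each column of $\hat B$ has covariance at most $4I/H$. Thus
$$\mathbb E\|G(\hat B-\mathbb E\hat B)\|_F^2\le4k\|G\|_F^2/H .$$
The Gaussian case of (M) and the bound on the bias complete the proof. ∎

**Proof of Theorem 8.**

*Step 1: the good event.* Condition on the data before iteration $n$. If $J_{\gamma_n}(K_n)>2\kappa$, set $\zeta_n=1$. Otherwise take the variable $\zeta$ of Proposition 6. In the episodic protocol, if $\hat\lambda\ge\|A\|$, enlarge it to the least value at which the bound of Lemma 7 holds for $G=\Sigma_{K_n}^{1/2}\hat P$. This matrix is determined before the probing episodes begin. Call the result $\zeta_n$. Its conditional tail is at most $10e^{-s}$.

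Let $\ell_n=\log(40(n+1)^2/\delta)$. The event $\mathcal E=\{\zeta_n\le\ell_n\text{ for all }n\}$ has probability at least $1-\delta/2$.

The conditional expectation of $e^{\zeta_n/2}$ is at most $C$. So for any fixed finite list of weights $a_n\ge0$, Jensen's and Markov's inequalities give, with probability at least $1-\delta/4$,
$$\sum_na_n\zeta_n\le C\Big(\sum_na_n+\ell\max_na_n\Big). \tag{17}$$
We will use (17) twice. Finally, $\ell_n\le C\kappa\ell\,(1+(n-N)_+)$, so
$$(\kappa+k_0)\,\ell_n/H_n\le C/(C_0\kappa^{13})\quad\text{for all }n. \tag{18}$$

*Step 2: global convergence.* We show by induction that on $\mathcal E$, iteration $n$ starts from a state with $|x_0|^2\le34\kappa\ell_n$, and
$$J_{\gamma_n}(K_n)-J^*\le\Big(1-\frac1{5\kappa^2}\Big)^n(\kappa-J^*)+280\kappa^4\alpha. \tag{19}$$
For $n=0$, this follows from (10) or from $J(K_0)\le\kappa$.

Assume it for $n$, so that $J_{\gamma_n}(K_n)\le\kappa+1/400$. Work in the system $(A-\gamma_nI,B)$. By (18), Proposition 6 applies. It gives the bound on the next initial state, and also $\|\hat P\|_{K_n}^2\le4\nu_{K_n}$. We have
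$$K_{n+1}-B^\top P_{K_n}=B^\top(\hat P-P_{K_n})+(\hat B-B)^\top\hat P .$$
By Proposition 6 and Lemma 7, its norm $\epsilon_n$ in $\|\cdot\|_{K_n}$ satisfies
$$\epsilon_n^2\le C\nu_{K_n}\Big(\frac{(\tau_{K_n}+k_0)\zeta_n}{H_n}+\frac{\kappa^2\ell_n^2}{H_n^2}\Big). \tag{20}$$
Since $\nu_{K_n}\le8\kappa^3$ and $\tau_{K_n}\le2\kappa$, (18) gives $\epsilon_n\le\alpha$ when $C_0$ is large. By (4) and (10),
$$J_{\gamma_n}(K_{n+1})-J^*\le\Big(1-\frac1{5\kappa^2}\Big)\big(J_{\gamma_n}(K_n)-J^*\big)+40\kappa^2\alpha .$$
In particular $J_{\gamma_n}(K_{n+1})\le2\kappa$.

Let $F$ and $\Sigma$ be the closed-loop matrix and covariance of $K_{n+1}$ at discount $\gamma_n$. For $0\le a\le\alpha$,
$$(F+aI)\Sigma+\Sigma(F+aI)^\top\preceq-(1-4\alpha\kappa)I .$$
So lowering the discount to $\gamma_{n+1}$ preserves stability. It multiplies the cost by at most $(1-4\alpha\kappa)^{-1}$, which adds at most $16\kappa^2\alpha$. Since $5\kappa^2\cdot56\kappa^2\alpha=280\kappa^4\alpha$, we obtain (19) for $n+1$.

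*Step 3: local convergence.* For $n\ge N$ we have $\gamma_n=0$, and (19) gives $g_n:=g(K_n)\le1/(200\kappa)$. Combine (5) with (20). By (18), the terms containing $g_n$ on the right side sum to at most $g_n/4$. Therefore
$$g_{n+1}\le\frac{g_n}4+r_n,\qquad r_n=\frac{C\nu(\tau+k_0)\zeta_n}{H_n}+\frac{C\kappa^5\ell_n^2}{H_n^2}. \tag{21}$$

*Step 4: the two bounds.* The durations of the iterations are deterministic. Those up to iteration $N$ have polynomial total length, and iteration $n\ge N$ lasts between $H_n$ and $3H_n$. Let $n$ be the iteration in progress at time $T$.

If $T\ge p$, then $n>N$ and $H_n\ge T/12$. Unrolling (21), with $4^{i-n}=H_i^2/H_n^2$, gives
$$g_n\le\frac{C\nu(\tau+k_0)}{H_n}\sum_{i=N}^{n-1}2^{i-n}\zeta_i+\frac{1}{H_n^2}\Big(H_0^2+C\kappa^5\sum_{i=N}^{n-1}\ell_i^2\Big).$$
By (17), the first sum is at most $C\ell$. The second sum is at most $C\kappa^2\ell^2(n-N)^3\le C\kappa^2\ell^2\sqrt{H_n}$. This proves (i).

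In the online protocol, the regret of iteration $i$ is
$$H_i\operatorname{tr}\big((K_i-K^*)\hat\Sigma(K_i-K^*)^\top\big)\le2H_i\,g(K_i).$$
Iterations $i\le N$ therefore contribute at most $4\kappa(N+1)H_0$. For $i\ge N$, (21) gives $H_{i+1}g_{i+1}\le\frac12H_ig_i+2H_ir_i$. Hence
$$\sum_{i=N}^nH_ig_i\le2H_0+C\nu\tau\sum_{i=N}^{n-1}\zeta_i+C\kappa^5\sum_{i\ge N}\frac{\ell_i^2}{H_i}.$$
We have $n-N\le\log_2T$, so (17) bounds the middle sum by $C(\log T+\ell)$. The last series is at most $C\kappa^2\ell^2$. This proves (ii). ∎

**Proof of Theorem 9.** Substitution in the Riccati equation gives
$$P^*=\begin{pmatrix}I&\Theta/2\\ \Theta^\top/2&\frac12I+\frac38\Theta^\top\Theta\end{pmatrix},\qquad K^*=(I,\ \Theta/2).$$
The eigenvalues of $F_{K^*}+F_{K^*}^\top$ lie in $[-5/2,-3/2]$, so $\frac25I\preceq\Sigma^*\preceq\frac23I$. Hence $\nu,\tau\le2k$. By (3), $J(K_0)=\frac32k+\frac12\|\Theta\|_F^2\le2k$.

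Let $\mathbb P_\Theta$ be the law of the observations and the learner's random seed. We use the fact that a ball of radius $\rho$ in $\mathbb R^{k\times k}$ contains at least $(\rho/a)^{k^2}$ points at mutual Frobenius distance at least $a$.

(i) Let $\varepsilon=10^{-4}k^2/T$, and suppose $g(K)\le\varepsilon$. Then $\|B(K^*-K)\Sigma_K\|\le\sqrt{3k\varepsilon}\le1/4$. Lemma 1(ii) gives $\Sigma_K\succeq I/5$, so $\|K-K^*\|_F^2\le5\varepsilon$. Thus no gain is $\varepsilon$-optimal for two parameters at distance $9\sqrt\varepsilon$ or more. Choose $16^{k^2}$ parameters with this separation in the ball of radius $144\sqrt\varepsilon\le1$.

Restarts can only decrease $(v^\top Z)^2$. So Itô's formula gives $\mathbb E_\Theta\int_0^TZ_tZ_t^\top dt\preceq\frac T2I$. By Girsanov's theorem,
$$\mathrm{KL}(\mathbb P_\Theta\|\mathbb P_0)\le T\|\Theta\|_F^2/4\le k^2\log2 .$$
By Fano's inequality, the average probability of success is at most $(k^2+1)\log2/(k^2\log16)\le1/2$.

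(ii) Put $Y_t=V_t-\int_0^tu\,ds$ and $a_t=-2(u_t+V_t)$. Then $dY=\Theta Z\,dt+dW^1$, and
$$\mathrm{Reg}(T)=\frac14\int_0^T|e_t|^2dt,\qquad e_t=\Theta Z_t-a_t .$$
Let $r=\frac1{16}k^2\log T$, and define
$$\mathcal G=\Big\{\int_0^TZZ^\top dt\succeq\tfrac T4I\Big\},\qquad \mathcal E_\Theta=\mathcal G\cap\Big\{\int_0^T|\Theta Z-a|^2dt\le4r\Big\}.$$
Proposition 6, applied to $Z$, gives $\mathbb P_\Theta(\mathcal G)\ge3/4$. By the triangle inequality, the events $\mathcal E_\Theta$ are disjoint for parameters at distance at least $9\sqrt{r/T}$. Choose at least $(T/(81r))^{k^2/2}$ such parameters in the unit ball.

Let $\Lambda_\Theta=d\mathbb P_\Theta/d\mathbb P_0$ and $\Lambda=\exp(\int_0^Ta^\top dY-\frac12\int_0^T|a|^2dt)$. Then $\mathbb E_0\Lambda\le1$. Under $\mathbb P_\Theta$,
$$\frac{\Lambda_\Theta}\Lambda=\exp\Big(\int_0^Te^\top dW^1-\frac12\int_0^T|e|^2dt\Big)\exp\Big(\int_0^T|e|^2dt\Big).$$
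The first factor has expectation at most one, and the second is at most $\exp(4r)$ on $\mathcal E_\Theta$. The Cauchy–Schwarz inequality now gives
$$\mathbb P_\Theta(\mathcal E_\Theta)^2\le\mathbb E_\Theta\Big[\frac{\Lambda_\Theta}\Lambda\mathbf 1_{\mathcal E_\Theta}\Big]\,\mathbb E_\Theta\Big[\frac\Lambda{\Lambda_\Theta}\mathbf 1_{\mathcal E_\Theta}\Big]\le\exp(4r)\,\mathbb E_0[\Lambda\mathbf 1_{\mathcal E_\Theta}] .$$
Summing over the disjoint events yields $\sum_\Theta\mathbb P_\Theta(\mathcal E_\Theta)^2\le T^{k^2/4}$. So some $\Theta$ satisfies
$$\mathbb P_\Theta(\mathcal E_\Theta)^2\le(81r/\sqrt T)^{k^2/2}\le1/16,$$
where the last step uses $T\ge Ck^5$. For this parameter, $\mathbb P_\Theta(\mathrm{Reg}(T)\le r)\le\frac14+\frac14$. ∎
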